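# Source Traces for Control: How Accurate Must the Source Map Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Source traces send each temporal difference (TD) error to the potential causes of the current state. For a fixed policy, source learning converges whenever the error $\eta$ of the source map is at most the discount factor $\gamma$, a condition met by every $n$-step and $\lambda$ trace. This paper asks how much of that guarantee survives in tabular control, when Q-learning uses the trace of its current greedy policy, computed from the true dynamics. Under $\varepsilon$-greedy exploration, every partial trace strictly between Q-learning and the full trace is shown to diverge on some MDP, at every discount factor in $(0,1)$. Conversely, on communicating MDPs with $N$ state-action pairs, $\varepsilon$-greedy learning with $\varepsilon>0$ and standard decreasing learning rates converges if $N\eta<1$. This bound is sharp: for even $n$, the smallest such MDP on which $n$-step traces fail has between $\gamma^{-n}$ and $\gamma^{-n}+2$ pairs. If pairs are instead drawn independently from a fixed distribution of full support, all partial traces converge.

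## 1 Introduction

Suppose we visit a restaurant where twenty dishes look about equally good. We order the most appealing one, and it disappoints. Our opinion of the restaurant should hardly move, since the second dish looks almost as good as the first did. But if we charge each disappointment to the decision that led to it, then by the end of the menu we will have penalized the restaurant twenty times for a single drop in its value.

Source traces (Pitis 2018) can make the same mistake. They use a model, the source map, to pass a TD error to every state that might have preceded it. Pitis proves that the resulting algorithm evaluates a fixed policy correctly even if the map is crude. In particular, the trace may be cut off after any number $n$ of steps or decayed at any rate $\lambda$. He leaves control open, and lists keeping one source map per policy among the possible approaches.

This paper analyzes that approach in a favorable setting: the agent is given the partial source map of every policy, and always uses the one belonging to its greedy policy. Each of these maps satisfies the hypothesis of Pitis's theorem. Nevertheless, under $\varepsilon$-greedy exploration with standard decreasing learning rates:

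- Every partial trace other than the two extremes, Q-learning and the full trace, can diverge (Section 3). For $\gamma=0.95$, $n=4$ and $\varepsilon=0.1$, this happens with probability 1 on a deterministic MDP with two states and three state-action pairs.
- On communicating MDPs with $N$ pairs, and for $\varepsilon>0$, convergence is restored when the error of the map is below $1/N$ (Section 4). The resulting bound on $N$ is tight to within an additive 2 for $n$-step traces with even $n$. It is tight to within an absolute constant factor for all strictly partial traces with $\gamma\lambda\ge 1/2$.

The tolerable error thus falls from $\gamma$ in prediction to order $1/N$ in control. The way pairs are sampled matters: with independent samples from a fixed distribution of full support, every partial trace converges (Section 4). Section 5 treats other update orders. It shows that two actions per state suffice for long $n$-step traces to diverge when $\gamma>1/2$, and that even the full trace can fail when rewards are noisy and updates are sufficiently unbalanced.

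We work throughout with finite MDPs and maps computed from the true dynamics. Learned maps are discussed in Section 6.

## 2 Source Traces of the Greedy Policy

Consider an MDP with $N$ state-action pairs, at most $A$ actions per state, and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Rewards have finite variance and mean vector $r$. Vectors are indexed by pairs, $e_i$ is the unit vector of pair $i$, and $\|\cdot\|$ is the maximum norm. Inequalities, positive parts $v^+$ and negative parts $v^-=(-v)^+$ are entrywise.

For a deterministic policy $\pi$, let $P_\pi$ be the transition matrix on pairs. The Bellman operator is $Tq=r+\gamma\max_\pi P_\pi q$, its fixed point is $q^*$, and the *residual* of $q$ is $b(q)=Tq-q$. From $q-q^*=Tq-Tq^*-b(q)$ we obtain the standard bounds

$$
\|q-q^*\|\le H\|b(q)\|,\qquad \|(q-q^*)^+\|\le H\|b(q)^-\|. \tag{1}
$$

A *trace* is a sequence $1=c_0\ge c_1\ge\dots\ge0$. It assigns to each policy the source map

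$$
S_\pi=\sum_{k\ge0}c_k(\gamma P_\pi)^k .
$$

The *partial traces* of Pitis have $c_k=\lambda^k$ for $k<n$ and $c_k=0$ for $k\ge n$, where $\lambda\in[0,1]$ and $1\le n\le\infty$. Taking $\lambda=1$ gives the *$n$-step trace*, and taking also $n=\infty$ gives the *full trace*. We call a partial trace *strictly partial* if it is not full and has $n\ge2$ and $\lambda>0$.

The error of the map is

$$
E_\pi=I-(I-\gamma P_\pi)S_\pi=\sum_{k\ge1}w_kP_\pi^k,\qquad w_k=(c_{k-1}-c_k)\gamma^k\ge0 .
$$

Thus $E_\pi\ge0$, and all its rows sum to $\eta=\sum_k w_k\le\gamma$. The inequality $\|E_\pi\|\le\gamma$ is condition (d) of Pitis's theorem. The full trace has $\eta=0$, the $n$-step trace has $E_\pi=\gamma^nP_\pi^n$, and the untruncated $\lambda$ trace has $\eta=\gamma(1-\lambda)/(1-\gamma\lambda)$.

*Source Q-learning* is the following algorithm. At time $t$, let $\pi_t$ be greedy for $q_t$, with ties broken by a fixed rule. A pair $i_t$ and a learning rate $\alpha_t\in[0,1]$ are chosen, a reward $r_t$ and next state $s'_t$ are sampled for that pair, and

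$$
q_{t+1}=q_t+\alpha_t\delta_t\,S_{\pi_t}e_{i_t},\qquad \delta_t=r_t+\gamma\max_a q_t(s'_t,a)-q_t(i_t). \tag{2}
$$

With one action per state this is Pitis's algorithm, and with $c_1=0$ it is Q-learning.

The *Robbins–Monro conditions* require that, with probability 1, $\sum_t\alpha_t^2<\infty$ and $\sum_{t:i_t=i}\alpha_t=\infty$ for every $i$. A *standard schedule* is a deterministic nonincreasing sequence in $(0,1]$ with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. An *$\varepsilon$-greedy* agent follows a single trajectory. It takes the action of $\pi_t$ with probability $1-\varepsilon$, and a uniformly random action otherwise.

Our proofs track the residual by means of the following inequality.

**Lemma 1.** If $\pi$ is greedy for $q$, then for every vector $u$,

$$
b(q+S_\pi u)\ \ge\ b(q)-(I-E_\pi)u .
$$

Equality holds at each pair whose possible next states all have a single action.

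**Proof.** Let $q'=q+S_\pi u$. Then $Tq=r+\gamma P_\pi q$ and $Tq'\ge r+\gamma P_\pi q'$, with equality at the pairs described. Subtracting gives $b(q')-b(q)\ge-(I-\gamma P_\pi)S_\pi u$. ∎

We also use summation by parts in the following form, valid in any norm. If $0<M_0\le M_1\le\dots$ and all partial sums of $\sum_k z_k/M_k$ have norm at most $\zeta$, then

$$
\Big\|\sum_{k\le t}z_k\Big\|\le 2\zeta M_t\quad\text{for all }t. \tag{3}
$$

### Related Work—Expected Traces, Zap and Optimistic Policy Iteration

The full source map is the successor representation of Dayan (1993). Its use for backward credit assignment has been developed further as expected eligibility traces (van Hasselt et al. 2021) and predecessor features (Bailey and Mattar 2022), and analyzed for a fixed policy by Blier, Tallec, and Ollivier (2021). We know of no earlier convergence theorem or counterexample for (2) with strictly partial traces.

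The closest control algorithm with a convergence theory is tabular Zap Q-learning (Devraj and Meyn 2017). Its matrix gain estimates the full source map of the greedy policy, up to a diagonal scaling. That analysis assumes a stationary behavior policy and a unique optimal policy, and Meyn (2023) gives partial results on the mean flow under $\varepsilon$-greedy exploration. Our convergence theorem needs neither assumption and covers partial maps, but it takes the maps as given.

If pairs are sampled with frequencies given by a diagonal matrix $D$, the mean direction of (2) is $S_\pi Db$. The forward view, optimistic policy iteration, has mean direction $DS_\pi b$. It converges under uniform updates (Tsitsiklis 2002), but asynchronous forms of it can fail (Williams and Baird 1993; Bertsekas and Tsitsiklis 1996, Example 5.12; Oliviers and Vinnicombe 2026). Chen (2026) gives a state-value counterexample with independent samples from a fixed nonuniform distribution. The backward view behaves differently: Theorem 3 shows that it converges under such sampling. Moreover, the Monte Carlo counterexamples have bounded iterates, whereas ours are unbounded.

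Two ideas in our convergence proof come from earlier work. The one-sided treatment of the residual follows Tsitsiklis (2002). Weighted $\ell_1$ norms of the residual were used for linear relaxation methods by Frommer and Szyld (2023), and for fixed-policy TD(0) by Sharifnassab and Sutton (2026).

## 3 Divergence

When a negative TD error causes an action to stop being greedy, (2) charges its predecessors for the whole decrease, although the value of the state may have fallen by much less. Can this overcharge sustain itself?

For $m,K\ge2$, the *cycle MDP* has $m$ states arranged in a deterministic cycle. One state, the *hub*, has $K$ actions, all leading to the next state. The other states have one action each. Every reward is $-1$, so $q^*=-H\mathbf 1$. There are $K+m-1$ pairs.

**Theorem 1.** Run $\varepsilon$-greedy source Q-learning with the $n$-step trace on the cycle MDP, starting at the hub with $q_0=0$. Then $\|q_t\|\to\infty$ with probability 1 if:

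(a) $m$ divides $n$,

(b) the learning rates form a standard schedule, and

(c) $\big((1-\varepsilon)K+\varepsilon\big)\gamma^n>1$.

**Proof.** Let $z$ be the pair that follows the hub. For a hub action $a$, put

$$
y(a)=-b(q)(\mathrm{hub},a)=q(\mathrm{hub},a)+1-\gamma q(z).
$$

Initially $y=\mathbf 1$, and the greedy action always maximizes $y$.

Lemma 1 is an equality at the hub pairs. By (a), each hub row of $E_\pi=\gamma^nP_\pi^n$ has one nonzero entry, equal to $\gamma^n$, in the column of the greedy hub pair. Updates away from the hub therefore leave $y$ unchanged. An update of hub action $a$ at rate $\alpha$ gives

$$
y\ \leftarrow\ y-\alpha y(a)e_a+\alpha\gamma^n y(a)\,\chi\,\mathbf 1, \tag{4}
$$

where $\chi=1$ if $a$ is the action of $\pi_t$, and $\chi=0$ otherwise. So $y$ stays nonnegative, and $Y=\sum_a y(a)$ is multiplied by $1+\alpha\xi$, where

$$
\xi=\frac{y(a)}{Y}\,(K\gamma^n\chi-1).
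$$

Condition (c) implies $K\gamma^n>1$, and $\chi=0$ implies $y(a)\le Y/2$. Hence $-1/2\le\xi\le K$, and $Y$ stays positive.

Let $g=((1-\varepsilon)K+\varepsilon)\gamma^n-1>0$. The greedy action has probability $1-\varepsilon+\varepsilon/K$, so that, conditionally on the past,

$$
\mathbb E\,\xi=\frac{(1+g)\max_a y(a)-\mathbb E\,y(a)}{Y}\ \ge\ \frac{g\max_a y(a)}{Y}\ \ge\ \frac gK .
$$

The hub is visited at times $0,m,2m,\dots$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, after $j$ visits we have

$$
\log Y\ \ge\ \log K+\frac gK\sum_{k<j}\alpha_{km}+\sum_{k<j}\alpha_{km}\big(\xi_k-\mathbb E[\xi_k\mid\text{past}]\big)-K^2\sum_t\alpha_t^2 .
$$

The first sum diverges by (b). The second is a martingale bounded in $L^2$, so it converges. Thus $Y\to\infty$, and so $\|q_t\|\to\infty$. ∎

The example in the introduction has $m=K=2$. Condition (c) then reads $1.9\cdot0.95^4>1$, and the left side is about $1.55$.

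### General Partial Traces

The cycle MDP is tuned to $n$, and its actions are exactly tied. Neither feature is needed. Let

$$
\eta_2=\sum_{k\ge2}w_k .
$$

A strictly partial trace has $\eta>0$ and $w_2\ge\lambda(1-\lambda)\gamma^2=\gamma\lambda w_1$. Therefore

$$
\eta_2\ge\gamma\lambda\eta/2>0. \tag{5}
$$

The *spoke MDP* has a hub with $K$ actions, together with $K$ *inner* and $K$ *outer* spoke states that have one action each. Every hub action leads to a uniformly random one of the $2K$ spokes. An outer spoke leads to a uniformly random inner spoke, and an inner spoke leads to the hub. Each of the $3K$ pairs has an arbitrary deterministic reward in $[-2,-1]$. If the hub rewards are distinct, the optimal policy is unique.

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Take any $\gamma\in(0,1)$, any $\varepsilon\in[0,1)$, any trace with $\eta_2>0$, and

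$$
K\ \ge\ \frac{C_0\,\eta}{(1-\varepsilon)\,\eta_2^2}.
$$

Run $\varepsilon$-greedy source Q-learning with a standard schedule on the spoke MDP, starting at the hub with $q_0=0$. Then

$$
\Pr\big(\|q_t\|\to\infty\big)\ \ge\ 1-C_1\sum_t\alpha_t^2,
$$

where $C_1$ does not depend on the schedule.

For $\alpha_t=1/(t+t_0)$ the probability is $1-O(1/t_0)$, so small learning rates are no remedy.

**Proof.** We exhibit a linear functional whose drift is positive and comparable to the size of $q$.

*Step 1: the columns of the map.* Put the hub, inner and outer pairs in classes $0$, $1$ and $2$. Write $\sigma(i)$ for the class of pair $i$, and $\mathbf 1_\sigma$ for the indicator vector of class $\sigma$. Under every policy the class follows the irreducible, aperiodic chain

$$
\Gamma=\begin{pmatrix}0&\tfrac12&\tfrac12\\1&0&0\\0&1&0\end{pmatrix}.
$$

Let $p_i$ be $1$ for the hub pair chosen by $\pi$, $0$ for the other hub pairs, and $1/K$ for the spokes. Then $P_\pi e_i=p_iP_\pi\mathbf 1_{\sigma(i)}$, so

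$$
S_\pi e_i=e_i+p_i\,h_{\sigma(i)},\qquad h_\sigma=\sum_{k\ge1}c_k\gamma^kP_\pi^k\mathbf 1_\sigma .
$$

The vectors $h_\sigma$ do not depend on $\pi$, and neither do the spoke columns.

We use the norm $\|v\|_*=\max_{i,j}|v_i-\gamma v_j|$. It satisfies

$$
\|e_i\|_*\le1,\qquad \|v\|_*\le2\|v\|,\qquad \|v\|_*\le\operatorname{span}(v)+(1-\gamma)\|v\|,
$$

where the span is the largest entry minus the smallest. The span of $P_\pi^k\mathbf 1_\sigma$ is that of a column of $\Gamma^k$, and so decays geometrically. Also $\|h_\sigma\|\le H$. There is thus an absolute constant $B\ge1$ with $\|h_\sigma\|_*\le B-1$ and $\|S_\pi e_i\|_*\le B$.

Let $L(v)$ be the mean of $v$ over the hub pairs, minus $\gamma$ times its mean over the spokes. Then $|L(v)|\le\|v\|_*$. Since $L(v)$ is also the hub mean of $(I-\gamma P_\pi)v$,

$$
L(S_\pi e_i)=\frac{\mathbb 1\{\sigma(i)=0\}}K-p_i\kappa_{\sigma(i)},\qquad \kappa_\sigma=\sum_{k\ge1}w_k(\Gamma^k)_{0\sigma}. \tag{6}
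$$

Note that $\kappa_0+\kappa_1+\kappa_2=\eta$. The return probabilities $u_k=(\Gamma^k)_{00}$ satisfy $u_2=u_3=\frac12$, $u_4=\frac14$ and $u_k=(u_{k-2}+u_{k-3})/2$. So $u_k\ge\frac14$ for all $k\ge2$, and $\kappa:=\kappa_0\ge\eta_2/4$. Put $\theta=1-\varepsilon$ and $C_0=704B$. The hypothesis on $K$ then gives

$$
K\ge\frac{44B\eta}{\theta\kappa^2}. \tag{7}
$$

*Step 2: one excursion.* Divide the trajectory into excursions from the hub, each of two or three steps. For the rest of the proof, a subscript $k$ refers to the start of excursion $k$. Let $a_k\ge\alpha_{3k}$ be the learning rate at that time, $i^*$ the greedy hub pair, and $b_k=b(q_k)$. Put

$$
M_k=2+\|q_k\|_*,\qquad Y_k=1+L(q_k),\qquad y_k=-b_k(i^*).
$$

Because $i^*$ is greedy and rewards lie in $[-2,-1]$, we have $y_k\ge Y_k$, and $-b_k(i)\le y_k+1$ for all hub pairs $i$.

The TD error of any transition is at most $2+\|q\|_*$ in absolute value, and is 1-Lipschitz in $q$ for $\|\cdot\|_*$. So $q$ moves by $O(a_kM_k)$ during the excursion. Evaluating all the excursion's TD errors at $q_k$ alters its total increment by only $O(a_k^2M_k)$. Taking conditional expectations,

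$$
q_{k+1}=q_k+a_kf_k+z_k,\qquad f_k=\sum_i\nu_k(i)\,b_k(i)\,S_{\pi_k}e_i,
$$

where

$$
\|z_k\|_*=O(a_kM_k),\qquad \big\|\mathbb E[z_k\mid\text{past}]\big\|_*=O(a_k^2M_k). \tag{8}
$$

Here $a_k\nu_k(i)$ is the expected learning rate spent on $i$ during the excursion. On the hub, $\nu_k(i)=\theta\,\mathbb 1\{i=i^*\}+\varepsilon/K$. On the spokes $\nu_k(i)\le1/K$, because each is visited with probability at most $1/K$ and the schedule is nonincreasing.

Separating the term $\theta\, b_k(i^*)S_{\pi_k}e_{i^*}$ and using $\sum_ip_i=3$, we obtain

$$
\|f_k\|_*\le B\theta|y_k|+\frac{2M_k}K+\frac{3(B-1)M_k}K\le B\theta|y_k|+\frac{3BM_k}K. \tag{9}
$$

If $y_k\ge1/2$, then $y_k+1\le3y_k$, and (6) gives

$$
L(f_k)\ \ge\ \theta\kappa y_k-\frac{3y_k}K-\frac{\eta M_k}K. \tag{10}
$$

*Step 3: sustained growth.* Let $R_k=1+\theta\kappa\sum_{l<k}a_ly_l$. Call $k$ *good* if

$$
Y_k\ge R_k/2\quad\text{and}\quad M_k\le4BR_k/\kappa .
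$$

The index $0$ is good. Let $\tau$ be the first index that is not good; it is a stopping time. By induction, $R_k$ is at least 1 and nondecreasing up to $\tau$. For $k<\tau$ we have $y_k\ge R_k/2\ge1/2$ and $M_k\le8By_k/\kappa$. As $\kappa\le\eta$, inequalities (7), (9) and (10) yield

$$
L(f_k)\ge\tfrac34\theta\kappa y_k,\qquad \|f_k\|_*\le2B\theta y_k\qquad(k<\tau). \tag{11}
$$

By (8), the vector $\mathbb 1\{k<\tau\}z_k/R_k$ has norm $O(a_k/\kappa)$ and conditional mean of norm $O(a_k^2/\kappa)$. Center these vectors and apply Doob's inequality in each coordinate. Except with probability $C_1\sum\alpha_t^2$, all partial sums of the centered vectors have $\|\cdot\|_*$-norm at most $1/16$. After enlarging $C_1$, either the theorem is vacuous or the conditional means also contribute at most $1/16$. On this event, (3) gives $\|\sum_{l<k}z_l\|_*\le R_k/4$ for every finite $k\le\tau$. For such $k$, summing (11) gives

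$$
Y_k\ge1+\tfrac34(R_k-1)-\tfrac14R_k\ge\tfrac12R_k,
$$

$$
M_k\le2+\frac{2B}\kappa(R_k-1)+\tfrac14R_k\le\frac{4B}\kappa R_k .
$$

A finite $\tau$ would therefore be good, so $\tau=\infty$. Finally, $R_{k+1}\ge(1+\theta\kappa a_k/2)R_k$ and $\sum a_k=\infty$. Hence $Y_k\to\infty$, and so $M_k\to\infty$. Within an excursion $q$ moves by only $O(a_kM_k)=o(M_k)$, so the whole sequence diverges. ∎

## 4 Convergence

Both constructions need at least about $1/\eta$ pairs. We now show that this is unavoidable.

Call the updates *balanced* if, with probability 1, there is a finite $\Lambda$ such that every interval of time with total learning rate at least $\Lambda$ spends a total learning rate of at least 1 on each pair. The number $\Lambda$ may be random.

**Theorem 3.** For every trace, finite MDP and initial vector, source Q-learning converges to $q^*$ with probability 1 in each of the following cases:

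(a) $\min(N\eta,\gamma A)<1$, the Robbins–Monro conditions hold, and the updates are balanced;

(b) $\min(N\eta,\gamma A)<1$, the Robbins–Monro conditions hold, and rewards and transitions are deterministic;

(c) each $i_t$ is drawn independently of the past from a fixed distribution of full support, and the schedule is standard.

**Proof.** By Lemma 1, a change of greedy policy can only raise the residual. We use this to control negative residuals, and charge positive residuals to the increase they cause in $q$.

Abbreviate $S_t=S_{\pi_t}$, $E_t=E_{\pi_t}$ and $b_t=b(q_t)$. In cases (a) and (b), let $D_t=e_{i_t}e_{i_t}^\top$. In case (c), let $D_t=D$ be the diagonal matrix of sampling probabilities, with smallest diagonal entry $d_{\min}$. Then

$$
q_{t+1}=q_t+\alpha_tS_t(D_tb_t+\xi_t),\qquad \xi_t=\delta_te_{i_t}-D_tb_t .
$$

Put $x_t=\|q_t-q^*\|$ and $M_t=1+\max_{u\le t}x_u$. Given the past together with $\alpha_t$ and $D_t$, the noise $\xi_t$ has mean zero and second moment $O(M_t^2)$.

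*Step 1: a common norm.* The matrices $G_t=I-\alpha_t(I-E_t)D_t$ are nonnegative. We claim that there is a norm $\phi\ge\|\cdot\|$, monotone on nonnegative vectors, such that

$$
\phi(G_tv)\le\phi(v)-\alpha_t\mathbf 1^\top D_tv\qquad\text{for all }v\ge0. \tag{12}
$$

In cases (a) and (b), let $\bar E$ be the entrywise maximum of the matrices $E_\pi$. Its entries are at most $\eta$, so $\|\bar E\|\le N\eta$. Also, the entrywise maximum of the $P_\pi$ has row sums at most $A$. So if $\gamma A<1$, then $\|\bar E\|\le\sum_kw_kA^k\le\gamma A$. Either way, $\|\bar E\|<1$. The vector $\mu^\top=\mathbf 1^\top(I-\bar E)^{-1}$ satisfies $\mu\ge\mathbf 1$ and $\mu^\top(I-E_t)\ge\mathbf 1^\top$. Thus $\phi(v)=\mu^\top|v|$ satisfies (12).

In case (c), we have $DG_t=(I-\alpha_tD+\alpha_tDE_t)D$. The matrix in parentheses is nonnegative, with row sums at most $1-\alpha_td_{\min}(1-\eta)$. Thus $\phi(v)=N\|Dv\|/(d_{\min}(1-\eta))$ satisfies (12).

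*Step 2: removing the noise.* The martingale series $\sum\alpha_tS_t\xi_t/M_t$ and $\sum\alpha_t(I-E_t)\xi_t/M_t$ converge with probability 1, since $\sum\alpha_t^2<\infty$. Fix a sample path on which they converge and the hypotheses hold, and fix $\zeta>0$. By (3), there is a time $s$ such that the vectors

$$
W_t=\sum_{u=s}^{t-1}\alpha_uS_u\xi_u,\qquad W'_t=\sum_{u=s}^{t-1}\alpha_u(I-E_u)\xi_u
$$

have norm at most $\zeta M_t$ for all $t\ge s$. Below, $C$ denotes constants that may depend on the MDP, the trace, $\phi$ and $\Lambda$, but not on $\zeta$, $s$ or $t$.

Put $\tilde q_t=q_t-W_t$ and $\tilde b_t=b_t+W'_t$. Using Lemma 1,

$$
\tilde q_{t+1}=\tilde q_t+\alpha_tS_tD_tb_t,\qquad \tilde b_{t+1}\ge G_t\tilde b_t+\alpha_t(I-E_t)D_tW'_t .
$$

As $G_t\ge0$, the second relation implies $\tilde b_{t+1}^-\le G_t\tilde b_t^-+C\alpha_t\zeta M_t\mathbf 1$. By (12),

$$
\phi(\tilde b_{t+1}^-)\le\phi(\tilde b_t^-)-\alpha_t\mathbf 1^\top D_tb_t^-+C\alpha_t\zeta M_t .
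$$

The column sums of $S_t$ lie in $[1,NH]$, so the first relation implies

$$
\mathbf 1^\top(\tilde q_{t+1}-\tilde q_t)\ge\alpha_t\mathbf 1^\top D_tb_t^+-NH\alpha_t\mathbf 1^\top D_tb_t^- .
$$

*Step 3: a potential.* Define

$$
\Psi_t=2NH\,\phi(\tilde b_t^-)+\mathbf 1^\top(q^*-\tilde q_t).
$$

The last two inequalities of Step 2 give

$$
\Psi_{t+1}\le\Psi_t-\alpha_t\|D_tb_t\|_1+C\alpha_t\zeta M_t. \tag{13}
$$

By (1),

$$
x_t\le\mathbf 1^\top(q^*-q_t)+2\cdot\mathbf 1^\top(q_t-q^*)^+\le\mathbf 1^\top(q^*-q_t)+2NH\|b_t^-\|.
$$

Together with $\|b_t\|\le2x_t$, this yields

$$
x_t-C\zeta M_t\ \le\ \Psi_t\ \le\ Cx_t+C\zeta M_t. \tag{14}
$$

In case (b) there is no noise, so we may take $\zeta=0$ and $s=0$. Then (13) and (14) give $\sum\alpha_t|b_t(i_t)|<\infty$. Hence $q_t$ converges. Every pair receives infinite total learning rate, so the limit has zero residual. This proves (b).

*Step 4: contraction over windows.* In case (c), set $\Lambda=1/d_{\min}$. In both remaining cases, divide the times from $s$ onward into consecutive windows with total learning rate in $[\Lambda,\Lambda+1]$. On each window $[u,v)$, the diagonal entries of $\sum_t\alpha_tD_t$ are at least 1.

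Let $X=\sum_{u\le t<v}\alpha_t\|D_tb_t\|_1$. For $t$ in the window,

$$
\|b_t-b_u\|\le2\|q_t-q_u\|\le2HX+4\zeta M_v .
$$

Choose $i$ with $|b_u(i)|=\|b_u\|$, which is at least $x_u/H$ by (1). Then

$$
X\ \ge\ \min_{u\le t<v}|b_t(i)|\ \ge\ x_u/H-2HX-4\zeta M_v .
$$

By (14), it follows that $X\ge c\Psi_u-C\zeta M_v$ for a constant $c\in(0,1)$ independent of $\zeta$, $s$ and the window. Summing (13) over the window,

$$
\Psi_v\le(1-c)\Psi_u+C\zeta M_v .
$$

Iterate this from $\Psi_s\le Cx_s$, and apply (13) to the last, incomplete window. If $j$ complete windows precede $t$, then (14) gives

$$
x_t\le C(1-c)^jx_s+C\zeta M_t. \tag{15}
$$

First choose $\zeta$ with $C\zeta\le1/2$. Then (15) gives $M_t\le M_s+Cx_s+M_t/2$, so $M_\infty=\sup_tM_t$ is finite. Now (15) gives $\limsup x_t\le C\zeta M_\infty$ for every $\zeta>0$. Therefore $x_t\to0$. ∎

### The Critical Number of State-Action Pairs

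An MDP is *communicating* if each state can be reached from every other by some sequence of actions. The cycle and spoke MDPs are communicating.

**Lemma 2.** On a communicating MDP, $\varepsilon$-greedy updates with $\varepsilon>0$ and a standard schedule are balanced and satisfy the Robbins–Monro conditions.

**Proof.** There are $\ell$ and $p>0$ such that, after any history, any given pair is updated within the next $\ell$ steps with probability at least $p$. Fix a pair. Let $J_k$ indicate that it is updated during the block $[k\ell,(k+1)\ell)$, and put $\beta_k=\alpha_{(k+1)\ell}$. The pair receives learning rate at least $\beta_kJ_k$ in block $k$, and the total learning rate of block $k+1$ is at most $\ell\beta_k$.

The martingale $\sum_k\beta_k(J_k-\mathbb E[J_k\mid\text{past}])$ converges, so its partial sums are bounded. In any interval $\mathcal I$, the pair therefore receives at least $(p/\ell)\sum_{t\in\mathcal I}\alpha_t-C$, where $C$ is random, finite and independent of $\mathcal I$. Both claims follow. ∎

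Fix $\gamma$ and a trace. Let $N^*$ be the smallest number of pairs in a communicating MDP on which $\varepsilon$-greedy source Q-learning has positive probability of not converging to $q^*$, for some $\varepsilon\in(0,1]$, standard schedule and initial vector. Set $N^*=\infty$ if there is no such MDP.

**Corollary.** Among partial traces, $N^*=\infty$ exactly for Q-learning and the full trace. There is an absolute constant $C$ such that every strictly partial trace satisfies

$$
\frac1\eta\ \le\ N^*\ \le\ \frac{C}{(\gamma\lambda)^2}\cdot\frac1\eta .
$$

For the $n$-step trace with $2\le n<\infty$, and $m$ the smallest prime factor of $n$,

$$
\gamma^{-n}\ \le\ N^*\ \le\ \gamma^{-n}+m .
$$

**Proof.** Q-learning converges on every finite discounted MDP with finite reward variance under the Robbins–Monro conditions (Jaakkola, Jordan, and Singh 1994), and these hold by Lemma 2. Theorem 3(a) and Lemma 2 give $N^*\ge1/\eta$, which is infinite for the full trace. The first upper bound follows from (5) and Theorem 2, with $\varepsilon=1/2$ and $\sum\alpha_t^2<1/C_1$. The second follows from Theorem 1, with $K=\lfloor\gamma^{-n}\rfloor+1$ and $\varepsilon>0$ small enough. ∎

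A truncated trace must therefore reach back about $\ln N/\ln(1/\gamma)$ steps to be safe, unless it does not reach back at all. For example, let $\gamma=0.95$, so that $\gamma^{-131}\approx828$, $\gamma^{-134}\approx966$ and $\gamma^{-135}\approx1017$. The $n$-step traces with $N^*>1000$ are then exactly those with $n=1$ or $n\ge135$.

## 5 Other Update Orders

Pitis's theorem allows any order of updates that satisfies the Robbins–Monro conditions. This freedom is relevant to replay and planning, where updates need not follow a trajectory. In control, it permits two further failures.

### Few Actions per State

The MDPs of Section 3 may need many actions at one state. If we can choose the order of updates, a tree can replace the hub.

**Proposition 1.** Let $A\ge2$ and $1\le d<n<\infty$, with $A^d\gamma^n>1$. There is a deterministic MDP with at most $A$ actions per state and at most $n+2A^d$ pairs, and a fixed order of updates, with the following property. For $\alpha_t=1/(t+2)$ the Robbins–Monro conditions hold, but $n$-step source Q-learning from $q_0=0$ has $\|q_t\|\to\infty$.

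**Proof.** A path of $n-d$ single-action states, starting with the pair $z$, leads to the root of a complete $A$-ary decision tree with $d$ levels of states. The $K=A^d$ pairs of the last level, called *leaves*, have reward $-1$ and lead back to $z$. All other rewards are 0. The *greedy leaf* is the one that $\pi_t$ reaches from $z$.

Every return to $z$ takes $n$ steps, so $E_\pi$ has no entries between leaves and non-leaves. By Lemma 1, the non-leaf residuals, which start at 0, remain nonnegative. Lemma 1 is an equality at the leaves. Hence the vector of $y(i)=q(i)+1-\gamma q(z)$, for leaves $i$, is unchanged by non-leaf updates. Under leaf updates it obeys (4), with $\chi$ indicating the greedy leaf. In particular $y\ge0$, and updating the greedy leaf $i$ adds $\alpha y(i)(K\gamma^n-1)$ to $Y=\sum_iy(i)$.

Let a *round* update each non-leaf pair once, and then the current greedy leaf. We claim that repeated rounds, begun at any time with $Y>0$, drive $Y$ to infinity. Suppose not. Then $Y$ is nondecreasing and bounded, so the sum of $\alpha_t|\delta_t|$ over leaf updates is finite. By (1), $q_t$ is bounded above. Non-leaf updates only raise $q_t$, so their sum of $\alpha_t|\delta_t|$ is finite too. Thus $q_t$ converges, and the limit has zero residual at every non-leaf pair.

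For large $t$, the policy $\pi_t$ is greedy for this limit, so it leads to a leaf that maximizes the limiting $y$. That maximum is positive. Leaf updates receive infinite total learning rate, so their sum of $\alpha_t|\delta_t|$ is infinite. This contradiction proves the claim.

Now, for $j=1,2,\dots$, run rounds until $Y\ge j$. Then make complete sweeps through all pairs, in a fixed order, until each has received a further total learning rate of at least 1. The rates are decreasing and at most $1/2$, so no pair receives more than 2. Since $1-\alpha\ge4^{-\alpha}$ on $[0,1/2]$, these sweeps shrink each $y(i)$ by a factor of at most 16. Hence $Y\to\infty$, and every pair receives infinite total learning rate. The process is deterministic, so the order can be fixed in advance. ∎

Consider deterministic MDPs with at most $A\ge2$ actions per state. If $\gamma<1/A$, every trace converges under the Robbins–Monro conditions, by Theorem 3(b). If $\gamma>1/A$, every sufficiently long finite $n$-step trace can diverge, by Proposition 1 with $d=n-1$.

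### Unbalanced Updates

The balance assumption in Theorem 3(a) cannot be dropped, even when $\eta=0$. Near a tie, noise produces fluctuations of order $\sqrt\alpha$ (cf. the bias of constant-rate Q-learning in Zhang and Xie 2026). The resulting overcharges accumulate at a predecessor that is seldom updated.

**Proposition 2.** For every trace with $c_1>0$, including the full trace, there is a three-state MDP with bounded rewards, and an adaptive order of updates with learning rates satisfying the Robbins–Monro conditions, for which source Q-learning from $q_0=0$ is unbounded with probability 1.

**Proof.** State $z$ has one action, which leads to $x$. State $x$ has two actions, both leading to an absorbing state. Action 1 at $x$ pays a uniformly random sign, and all other rewards are 0. The $k$-th update of each pair uses the rate $a_k=k^{-2/3}$. Only $q(z)$ and $q(x,1)$ ever change.

Let $\rho_k$ be the $k$-th reward of $(x,1)$, and $X_k$ its value after $k$ updates. Then $X_0=0$ and $X_k=(1-a_k)X_{k-1}+a_k\rho_k$. The $k$-th update of $(x,1)$ adds

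$$
c_1\gamma\,a_k\big(\chi_k\rho_k-X_{k-1}^+\big)
$$

to $q(z)$, where $\chi_k$ indicates that action 1 is greedy beforehand. The martingale $\sum a_k\chi_k\rho_k$ converges. We show that $Z_j=\sum_{k\le j}a_kX_{k-1}^+$ tends to infinity.

The variances $v_k=\mathbb EX_k^2$ satisfy $v_1=1$ and $v_k=(1-a_k)^2v_{k-1}+a_k^2$, so $v_k\ge a_k/2$ by induction. Each $X_k$ is a weighted sum of independent signs, so $\mathbb EX_k^4\le3v_k^2$. Hölder's inequality and symmetry then give $\mathbb EX_k^+\ge\sqrt{v_k/12}$. Since $\sum a_k^{3/2}=\infty$, we have $\mathbb EZ_j\to\infty$. Moreover,

$$
(\mathbb EZ_j^2)^{1/2}\le\sum_{k\le j}a_k\sqrt{v_{k-1}}\le\sqrt{12}\;\mathbb EZ_j .
$$

The Paley–Zygmund inequality gives $\Pr(Z_j\ge\mathbb EZ_j/2)\ge1/48$, so $Z_j\to\infty$ with positive probability.

Changing the first $l$ signs changes each later $X_k$ by a fixed multiple of $\prod_{l<i\le k}(1-a_i)$. By telescoping, this changes $Z_j$ by an amount bounded in $j$. So $Z_j\to\infty$ is a tail event, and it has probability 1.

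For $j=1,2,\dots$, update $(x,1)$ until $q(z)<-j$, and then update every pair once. Each stage ends with probability 1. Every pair is updated infinitely often, and $\liminf q_t(z)=-\infty$. ∎

Thus, if only the Robbins–Monro conditions are assumed, Q-learning is the only trace for which (2) converges on every finite MDP.

## 6 Conclusion

This paper has determined how far the convergence theorem for partial source traces extends to greedy control. Under $\varepsilon$-greedy exploration on communicating MDPs, every strictly partial trace has a critical problem size at which it can fail. That size is at least $1/\eta$, is within 2 of $1/\eta$ for even-length $n$-step traces, and is of order $1/\eta$ when $\gamma\lambda\ge1/2$. Sampling independently from a fixed distribution of full support removes the restriction, which lends some support to pairing source traces with replay.

Several questions remain. Our bounds on $N^*$ differ by a factor of order $(\gamma\lambda)^{-2}$, so they do not locate the threshold for traces close to Q-learning. We have not settled the case of a fixed behavior policy, followed along one trajectory, when both $N\eta$ and $\gamma A$ are at least 1. Finally, our agent switches maps as soon as its greedy policy changes. A learned map would lag behind and average over recent policies. Such averaging might divide the blame among nearly tied actions, and it would be useful to know whether that is enough to restore convergence.
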